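\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Exc}{\mathsf{F}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\begin{center}
{\Large\textbf{The Price of Equal Weights in Multilevel Filtering on Spheres}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article we determine how closely two discretization levels of a filter can be coupled over long times when the particles have equal weights. The signal is a stationary Ornstein--Uhlenbeck process in dimension at least two, with a symmetric drift matrix, observed without noise through its distance to a sensor. We assume that the smallest eigenvalue of the drift matrix is simple and that the sensor is off-center in the corresponding direction. For the Euler scheme with step $\Delta$, the optimal mean square distance between twin particles is $O(\Delta^2)$ at each fixed time. We prove that, for almost all data, its long-run average is $\Delta^{\beta_\star+o(1)}$, where $\beta_\star=\min\{2,1+1/\kappa\}$ and $\kappa>0$ is given by a variational formula. Every rate in $(1,2]$ occurs. The best constant in the $O(\Delta^2)$ bound up to time $T$ is $T^{\kappa+o(1)}$. The lower bounds do not depend on the algorithm, and they extend to approximate filters up to their total variation error. If $\kappa>1$, the best constant in a time-averaged $O(\Delta^2)$ bound, among filters with average error at most $\epsilon$ at every level, is $\epsilon^{-(\kappa-1)/(\kappa+1)+o(1)}$. With importance weights, the averaged variance is $O(\Delta^2)$ in all these models. The upper bounds assume access to the exact discretized filters.
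\end{abstract}

\section{Introduction}

A multilevel particle filter runs two clouds of particles, one for a fine time step and one for a coarse time step, and it is efficient when the clouds stay close. Resampling is the usual reason why they do not. Beh, Del Moral and Jasra \cite{BDJ} therefore replace it, for noiseless observations, by a transport that keeps all weights equal. Under stability conditions, their light filter keeps twin particles within mean square distance $\mathsf C_n\Delta^2$ at time $n$, where $\Delta$ is the step and the bound on $\mathsf C_n$ can be geometric in $n$.

We ask how far such a bound can be improved by any method with equal weights, and answer the question for a linear signal and one range sensor. This section sets out the model, the question and the results.

\subsection{Filtering with a range sensor}

Let $d\ge2$ and let $(X_t)_{t\in\R}$ be the stationary solution in $\R^d$ of
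\[
dX_t=-BX_t\,dt+dW_t,\qquad B=\operatorname{diag}(b_1,\dots,b_d),\qquad 0<b_1\le b_2\le\dots\le b_d .
\]
A rotation brings any symmetric positive definite $B$ to this form. A sensor at $o\in\R^d$ reports $r_n:=|X_n-o|$ at the times $n\ge1$. The filter, started from $\pi_0=\mathcal N(0,(2B)^{-1})$, is carried at time $n$ by the sphere $\M_n:=o+r_n\mathbb S^{d-1}$. We assume that
\begin{equation}\label{A}\tag{A}
b_1<b_2\qquad\text{and}\qquad o_1\neq0 .
\end{equation}
By the first condition, a large range is best explained by a position near one of the two poles $o\pm r_ne_1$. The second condition removes the symmetry between these poles.

The data are generated by the model, and $r_n$ is defined by the same formula for $n\le0$. We write $\bP$ and $\bE$ for the law of the signal, and ``almost surely'' refers to $\bP$. The signal is mixing, so the ergodic theorem applies to its integrable functionals, also along arithmetic progressions. The symbols $\mathbb P$, $\E$ and $\Var$ refer to the randomness of an algorithm, with the data fixed.

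\subsection{Time discretization}

Over one unit of time, the Euler scheme with step $\Delta$ multiplies coordinate $i$ by $a_i$ and adds Gaussian noise of variance $\tau_i^2$, where
\[
a_i=(1-b_i\Delta)^{1/\Delta},\qquad \tau_i^2=\frac{1-a_i^2}{b_i(2-b_i\Delta)} .
\]
These functions extend smoothly to $\Delta\in[0,\bar\Delta]$, with $\bar\Delta:=\min\{1,(2b_d)^{-1}\}$, and $\Delta=0$ gives the exact transition. Let $\pi_n^\Delta$ be the corresponding filter. Write $p_n^\Delta$ for its density in the coordinate $u$ of $x=o+r_nu$, with respect to the uniform probability $\varsigma$ on $\mathbb S^{d-1}$. Then $p_1^\Delta$ is the normalized restriction of a centered Gaussian density with variances $a_i^2/(2b_i)+\tau_i^2$, and for $n\ge2$
\begin{equation}\label{eq:rec}
\begin{gathered}
p_n^\Delta(u)\propto\int e^{-h^\Delta(r_{n-1}u',\,r_nu)}\,p_{n-1}^\Delta(u')\,\varsigma(du'),\\
h^\Delta(z',z):=\sum_{i=1}^d\frac{\{z_i-a_iz_i'+(1-a_i)o_i\}^2}{2\tau_i^2}.
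\end{gathered}
\end{equation}
Level $l$ has step $\Delta_l:=2^{-l}$ and filter $\pi_n^{[l]}:=\pi_n^{\Delta_l}$. Throughout, $l\ge l_0$, where $l_0$ is fixed so that $\Delta_{l_0-1}\le\bar\Delta$.

\subsection{Multilevel filters with equal weights}

By an \emph{equally weighted pair of filters} at time $n$ and level $l$ we mean any random family $(X_n^{[l],i},X_n^{[l-1],i})_{i\le N}$ of pairs of points of $\M_n$, called twins. It estimates $\pi_n^{[l]}(\varphi)-\pi_n^{[l-1]}(\varphi)$ by the increment
\[
Y_n^{[l]}(\varphi):=\frac1N\sum_{i=1}^N\big\{\varphi(X_n^{[l],i})-\varphi(X_n^{[l-1],i})\big\}.
\]
Let $\nu_n^{[l]}$ and $\nu_n^{[l-1]}$ be the laws of the two members of a uniformly chosen pair. The \emph{twin distance} and the \emph{error} are
\[
\mathcal E_n^{[l]}:=\frac1N\sum_{i=1}^N\E\big|X_n^{[l],i}-X_n^{[l-1],i}\big|^2,\qquad
\err_n^{[l]}:=\sum_{s\in\{l,l-1\}}\big\|\nu_n^{[s]}-\pi_n^{[s]}\big\|_{\tv},
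\]
where $\|\mu-\nu\|_{\tv}:=\sup_F|\mu(F)-\nu(F)|$. When the error is zero, the smallest possible twin distance is the squared Wasserstein distance
\[
\W_n^{[l]}:=W_2^2\big(\pi_n^{[l]},\pi_n^{[l-1]}\big)
\]
for the Euclidean metric. Independent draws from an optimal coupling give $N\,\Var\,Y_n^{[l]}(\varphi)\le\W_n^{[l]}$ for every $1$-Lipschitz $\varphi$. The exponent $\beta$ in a bound of order $\Delta_l^\beta$ on these quantities is the variance rate of multilevel Monte Carlo \cite{Giles}.

\subsection{Objective}

For the light filter, \cite[\S4.1]{BDJ} bounds the error of the population version in terms of the fits, and \cite[\S4.2]{BDJ} bounds the twin distance at a fixed time. The lower bound of \cite[\S4.3]{BDJ} concerns maximally coupled resampling and expressly leaves out transport couplings. This raises three questions.
\begin{enumerate}
\item[(i)] Can equally weighted filters have the rate $\beta=2$ uniformly in time, or at least on average over time?
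\item[(ii)] What is the best possible growth of the constant $\mathsf C_n$?
\item[(iii)] Can the error be reduced without increasing this constant?
\end{enumerate}

\subsection{Related work}

Multilevel particle filters were introduced in \cite{JKLZ}, and transport couplings for them were developed in \cite{GCR,STJ,BJST}. The variance analyses of \cite{BJST} and \cite{ZJ} pass through the quadratic transport cost between the filters at two levels, with constants that depend on time; see in particular \cite[Rem.~4.4]{ZJ}. Time-uniform upper bounds of order almost $\Delta_l$ on an asymptotic variance are obtained, under assumptions, in \cite{JY}. We know of no earlier determination of the optimal long-run rate over all couplings in a model where it lies strictly between $1$ and $2$.

Posteriors are locally Lipschitz functions of the model in total variation and in $W_1$ \cite{Sprungk}. For $W_2$, Lipschitz estimates involve Poincar\'e constants \cite{DM}, which have been controlled for filters under log-concavity \cite{PRS}. The closest phenomenon that we know of is in \cite{BJPR}, where regions of low density in the tail of a distribution produce intermediate exponents for smoothed empirical measures.

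Several of our tools are borrowed. The comparison between $W_2$ and a negative Sobolev norm is Peyre's \cite{Peyre}. The estimate of a spectral gap by an energy barrier follows \cite{HKS}. The backward recursion for the derivative of a filter is used in \cite{DDS}, and the convexity of an energy in the squared variables is classical \cite{LL}. Correcting between levels with importance weights is also a known device \cite{CFJLV}.

\subsection{Contributions and structure}

The mechanism is the following. During a large excursion of the signal, the filter has two modes separated by a deep valley. The two levels give a mode masses that differ by roughly $\Delta_l$. If the valley holds less mass than that, a fraction of roughly $\Delta_l$ of the twins must be far apart, however they were generated. The long-run rate is thus governed by the largest ratio $\kappa$ between the depth of the valley and the large deviation cost of the excursion. This ratio is defined in \eqref{eq:kappa} and satisfies
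\[
\frac{b_2}{b_1}-1\le\kappa\le\Big(\frac{b_2}{b_1}\Big)^2-1 .
\]
Under \eqref{A} and for almost all data, we prove the following.
\begin{itemize}
\item The long-run average of $\W_n^{[l]}$ is $\Delta_l^{\beta_\star+o(1)}$, where
\[
\beta_\star:=\min\{2,\,1+1/\kappa\}.
\]
The best constant in $\W_n^{[l]}\le\mathsf C\Delta_l^2$ for $n\le T$ is $T^{\kappa+o(1)}$ (Theorem~\ref{th:rate}). For example, $b_2=10b_1$ gives $\beta_\star\le10/9$.
\item On a set of times of density at least $\Delta_l^{1/\kappa+o(1)}$, every equally weighted pair of filters has $\mathcal E_n^{[l]}+\err_n^{[l]}\ge\Delta_l^{1+o(1)}$. Under conditional independence assumptions, similar bounds hold for $N$ times the variance of the increment (Theorem~\ref{th:lower}).
\item If $\kappa>1$ and the average error is at most $\epsilon$ at every level, the best constant in a time-averaged bound of order $\Delta_l^2$ on the twin distance is $\epsilon^{-(\kappa-1)/(\kappa+1)+o(1)}$ (Theorem~\ref{th:trade}).
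\item An increment with exact importance weights has long-run average variance $O(\Delta_l^2)$, whatever the value of $\kappa$ (Proposition~\ref{pr:weights}).
\end{itemize}
Section~\ref{sec:barrier} defines $\kappa$ and gives the estimates on the filter. Section~\ref{sec:main} proves the results above, and Section~\ref{sec:disc} discusses their limits. The appendices contain two longer proofs. The constants $c,C\in(0,\infty)$ may change between occurrences. They depend on $(B,o)$ and on parameters that have been fixed, but not on $n$, $l$, $N$ or the data.

\section{The Barrier between the Modes of the Filter}\label{sec:barrier}

\subsection{The exponent $\kappa$}

For $b>0$ and $v\in\R^m$, $m\ge1$, set
\[
A_b(v):=b\,v_1^2+\frac{b}{1-e^{-2b}}\sum_{j=2}^m\big(v_j-e^{-b}v_{j-1}\big)^2=\tfrac12v^\top\Sigma_b^{-1}v,
\]
where
\[
\Sigma_b(j,k):=\frac{e^{-b|j-k|}}{2b}=\frac1{2\pi}\int_\R\frac{e^{\mathrm i\xi(j-k)}}{b^2+\xi^2}\,d\xi .
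\]
These formulas show that $c|v|^2\le A_b(v)\le C|v|^2$ uniformly in $m$. They also show that $A_b$ is unchanged when $v$ is reversed, and hence does not increase when the first entries of $v$ are deleted. Comparing the integrands gives, for $b<b'$,
\begin{equation}\label{eq:comp}
A_b\le A_{b'}\le(b'/b)^2A_b,\qquad A_{b'}-A_b\ \text{is positive definite}.
\end{equation}
For a sequence of ranges $r\in[0,\infty)^m$, define its \emph{cost} $A(r):=A_{b_1}(r)$ and its \emph{barrier}
\[
D(r):=\min\big\{A_{b_1}(v)+A_{b_2}(w):\ v_j^2+w_j^2=r_j^2\ \text{for }j\le m,\ v_m=0\big\}-A(r).
\]
Writing $(v_j,w_j)$ in polar coordinates expresses $A+D$ as a minimum of quadratic forms in $r$ with bounded coefficients. Thus $A$ and $D$ are locally Lipschitz and homogeneous of degree two. We set
\begin{equation}\label{eq:kappa}
\kappa:=\sup_{m\ge1}\ \sup_{r\in[0,\infty)^m\setminus\{0\}}\frac{D(r)}{A(r)} .
\end{equation}

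The next lemma justifies the word barrier. For a path $z=(z_1,\dots,z_m)$ in $\R^d$ and $u\in\mathbb S^{d-1}$, let
\[
I(z):=\sum_{i=1}^dA_{b_i}(z_{1,i},\dots,z_{m,i}),\qquad
V_r(u):=\min\{I(z):|z_j|=r_j\ \text{for }j\le m,\ z_m=r_mu\}.
\]

\begin{lemma}\label{le:land}
The function $V_r$ is $C|r|^2$-Lipschitz, with $C$ independent of $m$. Moreover:
\begin{enumerate}
\item[(i)] Its minimum is $V_r(\pm e_1)=A(r)$. If $\pm u_1\ge0$, then $V_r$ is nonincreasing along the shortest arc from $u$ to $\pm e_1$.
\item[(ii)] Its minimum on the equator $\{u_1=0\}$ is $V_r(e_2)=A(r)+D(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Lipschitz bound follows from $|I(z)-I(z')|\le C(|z|+|z'|)|z-z'|$.

The off-diagonal coefficients of $A_b$ are nonpositive. For given values $y_j=v_j^2$, the form is therefore smallest when all $v_j$ have the same sign. Since $(y,y')\mapsto\sqrt{yy'}$ is concave, this smallest value $A_b(\sqrt y)$ is convex in $y$. It is homogeneous of degree one, hence subadditive.

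By \eqref{eq:comp} and subadditivity, $I(z)\ge\sum_iA_{b_1}(z_{\cdot,i})\ge A(r)$, with equality for the paths $(r_je_1)_j$ and $(-r_je_1)_j$. In the variables $z_{j,i}^2$, the problem defining $V_r(u)$ has a convex objective and linear constraints. So $V_r$ is a convex function of $(u_1^2,\dots,u_d^2)$. Along the arc in (i), this vector moves monotonically on a segment that ends at the minimizer $(1,0,\dots,0)$. This proves (i).

For (ii), let $w_j:=(\sum_{i\ge2}z_{j,i}^2)^{1/2}$. The same inequalities give $I(z)\ge A_{b_1}(z_{\cdot,1})+A_{b_2}(w)$, so $V_r\ge A(r)+D(r)$ on the equator. A minimizer $(v,w)$ in the definition of $D$ can be chosen with $w\ge0$, and the path $v_je_1+w_je_2$ gives equality at $e_2$.
\end{proof}

\begin{proposition}\label{pr:kappa}
\begin{enumerate}
\item[(i)] We have $b_2/b_1-1\le\kappa\le(b_2/b_1)^2-1$, and $\kappa$ is continuous in $(b_1,b_2)$. In particular, $\beta_\star<2$ if $b_2>2b_1$, and $\beta_\star$ takes every value in $(1,2]$ under \eqref{A}.
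\item[(ii)] For any $\kappa'\in(0,\kappa)$ there are $m\ge1$ and $\varrho\in(0,\infty)^m$ such that $D(0,\varrho)>\kappa'A(0,\varrho)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The lower bound in (i) is the case $m=1$. For the upper bound, take $v=0$, $w=r$ and use \eqref{eq:comp}. If $b_1$ and $b_2$ are multiplied by factors in $[\lambda^{-1},\lambda]$, then \eqref{eq:comp} shows that $1+\kappa=\sup(A+D)/A$ changes by a factor in $[\lambda^{-4},\lambda^4]$. This gives continuity, and the remaining claims of (i) follow.

For (ii), choose $r$ with $D(r)>\kappa'A(r)$. By continuity its entries can be taken positive. With $a:=e^{-b_1}$, put the entries $0,a^kr_1,\dots,ar_1$ in front of $r$. This does not decrease $A+D$. By invariance under reversal, it increases $A$ by $b_1a^{2k+2}r_1^2/(1-a^2)$, which tends to zero as $k\to\infty$.
\end{proof}

\subsection{Dependence on the time step}

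Large ranges make the filter forget slowly. They are rare enough, however, for the derivative of the filter in $\Delta$ to have a stationary bound.

\begin{lemma}\label{le:score}
Let $\omega_n:=1+r_{n-1}^2+r_n^2$. There is a stationary sequence $S_n$, given by a fixed function of $(r_n,r_{n-1},\dots)$ and with finite moments of all orders, such that $\omega_n\le S_n\le S_{n-1}+C\omega_n$ and, for $n\ge1$ and $\Delta\in[0,\bar\Delta]$,
\[
\sup_u\big|\partial_\Delta\log p_n^\Delta(u)\big|\le S_n,\qquad \sup_up_n^\Delta(u)\le CS_n^{d-1}.
\]
\end{lemma}

\begin{proof}
Write $s_n:=\partial_\Delta\log p_n^\Delta$, and let $K_n(u,du')$ be the probability measure proportional to the integrand in \eqref{eq:rec}. Up to a term that does not depend on $u$,
\[
s_n(u)=\int K_n(u,du')\big\{s_{n-1}(u')-\partial_\Delta h^\Delta(r_{n-1}u',r_nu)\big\}.
\]
At these arguments, $0\le h^\Delta\le C\omega_n$ and $|\partial_\Delta h^\Delta|\le C\omega_n$. Fix $R>0$. If $\omega_n\le R$, then $K_n(u,\cdot)\ge e^{-CR}p_{n-1}^\Delta\varsigma$ for all $u$, so $K_n$ contracts oscillations by the factor $\theta:=1-e^{-CR}$. Put $\theta_n:=\theta$ if $\omega_n\le R$, and $\theta_n:=1$ otherwise. For some $C_0\ge1$,
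\[
\osc(s_n)\le\theta_n\osc(s_{n-1})+C_0\omega_n\quad(n\ge2),\qquad\osc(s_1)\le C_0\omega_1 .
\]
Since $s_n$ has mean zero under $p_n^\Delta\varsigma$, we obtain
\[
|s_n|\le\osc(s_n)\le S_n:=C_0\sum_{k\ge0}\omega_{n-k}\,\theta_n\theta_{n-1}\cdots\theta_{n-k+1}.
\]

The covariance matrix of $(X_0,\dots,X_k)$ has norm at most some $v$ independent of $k$. Hence $\bE\exp\{\sum_{j=0}^k|X_j|^2/(4v)\}\le2^{(k+1)d/2}$, and $\bP(\omega_1+\dots+\omega_k>Rk/2)\le e^{-k}$ for all $k\ge1$ if $R$ is large enough. Outside this event, at least half of $\omega_1,\dots,\omega_k$ are at most $R$. The $L^q$ norm of $\theta_1\cdots\theta_k$ is thus at most $\theta^{k/2}+e^{-k/q}$. By the Cauchy--Schwarz inequality, the series defining $S_n$ converges in every $L^q$.

Finally, $\log p_n^\Delta$ is $C\omega_n$-Lipschitz. Integrating $p_n^\Delta$ over the cap of radius $1/\omega_n$ around its maximizer gives the last bound.
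\end{proof}

Integration in $\Delta$ yields
\begin{equation}\label{eq:ratio}
\big|\log\big(p_n^{\Delta_{l-1}}/p_n^{\Delta_l}\big)\big|\le\Delta_lS_n,\qquad\big\|\pi_n^{[l]}-\pi_n^{[l-1]}\big\|_{\tv}\le\Delta_lS_n .
\end{equation}
By the moment bounds and the Borel--Cantelli lemma, $S_n=n^{o(1)}$ almost surely.

\subsection{The Poincar\'e constant}

Let $\mathsf c_n^\Delta$ be the smallest constant such that the variance of any smooth $f$ under $p_n^\Delta\varsigma$ is at most $\mathsf c_n^\Delta\int|\nabla f|^2p_n^\Delta\,d\varsigma$. For an integer $k\ge1$, let $m_k:=\lceil\sqrt k\,\rceil+1$ and
\[
\G_n(k):=\big\{A(r_{n-m_k+1},\dots,r_n)\le k\big\},\qquad\G_n(0):=\emptyset .
\]
The next lemma says that a Poincar\'e constant of size $e^{\kappa k}$ has probability at most about $e^{-k}$.

\begin{lemma}\label{le:poinc}
For every $k\ge1$:
\begin{enumerate}
\item[(i)] $\bP(\G_n(k)^c)\le\exp\{-k+Ck^{3/4}\}$.
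\item[(ii)] If $n\ge m_k$ and $\Delta\le\min\{\bar\Delta,k^{-1/4}\}$, then $1+\mathsf c_n^\Delta\le\exp\{\kappa k+Ck^{3/4}\}$ on $\G_n(k)$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:poinc} contains the proof. By H\"older's inequality, for any $q\ge1$ and $\eta\in(0,1)$,
\begin{equation}\label{eq:holder}
\bE\big[S_n^q\,1_{\G_n(k)^c}\big]\le C_{q,\eta}\,e^{-(1-\eta)k},\qquad k\ge0 .
\end{equation}

\subsection{Excursions}

Assume \eqref{A}. Fix a profile $\varrho\in(0,\infty)^m$ from Proposition~\ref{pr:kappa}(ii), and put $A_\ast:=A(0,\varrho)$ and $D_\ast:=D(0,\varrho)>0$. Fix $K_0$ with $\bP(S_0\le K_0)\ge1/2$. An excursion of height $t$ ending at time $n$ is the event
\[
\Exc_n(t):=\big\{S_{n-m-1}\le K_0,\quad r_{n-m}\le1/t,\quad|r_{n-m+j}-t\varrho_j|\le1\ \text{for }1\le j\le m\big\}.
\]

\begin{lemma}\label{le:exc}
There are constants $t_0$ and $C_1$ such that the following holds for $t\ge t_0$ and $n>m$.
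\begin{enumerate}
\item[(i)] On $\{S_{n-m-1}\le K_0\}$, the conditional probability of $\Exc_n(t)$ given $(X_j)_{j\le n-m-1}$ is at least $\exp\{-A_\ast t^2-C_1t\}$.
\item[(ii)] On $\Exc_n(t)$ we have $S_n\le C_1t^2$ and, for all $\Delta\in[0,t^{-2}]$,
\[
\big|\partial_\Delta\pi_n^\Delta(x_1>o_1)\big|\ge e^{-C_1t},\qquad
\pi_n^\Delta\big(|x_1-o_1|\le1\big)\le e^{-D_\ast t^2+C_1t}.
\]
\end{enumerate}
\end{lemma}

Appendix~\ref{app:exc} contains the proof. Its main point is the bound on the derivative. The discretization changes the energy of each mode by a term of order $\Delta t^2$, but these terms cancel between the modes. One has to show that the next term, of order $\Delta t$, does not cancel.

\section{Bias and Variance of Equally Weighted Filters}\label{sec:main}

\subsection{A lower bound for every coupling}

\begin{theorem}\label{th:lower}
Assume \eqref{A} and fix $\eta>0$. Almost surely, for every sufficiently large $l$, there is a set of times of asymptotic density at least $\Delta_l^{1/\kappa+\eta}$, determined by the data, at which every equally weighted pair of filters has the following properties, for any $N\ge1$.
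\begin{enumerate}
\item[(i)] $\mathcal E_n^{[l]}+\err_n^{[l]}\ge\Delta_l^{1+\eta}$.
\item[(ii)] Suppose that the pairs are i.i.d.\ given a $\sigma$-field $\mathcal G$. Let $\err_n^{[l]}(\mathcal G)$ be the error computed with the conditional laws. Then, for $\varphi(x)=x_1$,
\[
N\,\Var\,Y_n^{[l]}(\varphi)+\E\,\err_n^{[l]}(\mathcal G)\ge\Delta_l^{1+\eta}.
\]
\item[(iii)] Suppose that the pairs are independent given $\mathcal G$, and that the conditional covariance matrix of each $X_n^{[l],i}$ has eigenvalues at least $\lambda r_n^2$, for a constant $\lambda>0$. Then, with $\varphi_k(x)=x_k$,
\[
\frac{5N}{\lambda}\sum_{k=1}^d\Var\,Y_n^{[l]}(\varphi_k)+\err_n^{[l]}\ge\Delta_l^{1+\eta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose the profile so that $A_\ast/D_\ast<1/\kappa+\eta$. Define $t_l>0$ and $\delta_l$ by
\[
D_\ast t_l^2-2C_1t_l=\log(2/\Delta_l),\qquad\delta_l:=\Delta_le^{-C_1t_l}.
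\]
Then $t_l^2\sim D_\ast^{-1}\log(1/\Delta_l)$ and $\delta_l=\Delta_l^{1+o(1)}$. For large $l$ we have $t_l\ge t_0$ and $\Delta_{l-1}\le t_l^{-2}$. We take the times $n>m$ at which $\Exc_n(t_l)$ occurs. By Lemma~\ref{le:exc}(i) and the ergodic theorem, their density is at least $\Delta_l^{A_\ast/D_\ast+o(1)}$.

Fix such a time. The derivative in Lemma~\ref{le:exc}(ii) is continuous and does not vanish, so it has constant sign. The masses of $\{x_1>o_1\}$ at the two levels therefore differ by at least $\delta_l$. By the choice of $t_l$, both levels give mass at most $\delta_l/2$ to the strip $\{|x_1-o_1|\le1\}$.

Let $(Z,Z')$ be any pair of points of $\M_n$ whose laws are within total error $\err$ of the two filters. Label them so that $Z'$ corresponds to the level giving more mass to $\{x_1>o_1\}$. Then
\begin{equation}\label{eq:sep}
\mathbb P(|Z_1-Z_1'|>1)\ge\mathbb P(Z_1'>o_1)-\mathbb P(Z_1\ge o_1-1)\ge\delta_l/2-\err .
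\end{equation}
Applied to a uniformly chosen pair of twins, this proves (i).

Suppose next that $\err\le\delta_l/4$. By \eqref{eq:ratio} and $r_n^2\le S_n\le C_1t_l^2$,
\[
|\E(Z_1-Z_1')|\le2r_n(\err+\Delta_lS_n)\le Ct_l^3\Delta_l .
\]
Together with \eqref{eq:sep}, this gives $\Var(Z_1-Z_1')\ge\delta_l/4-Ct_l^6\Delta_l^2\ge\delta_l/8$ for large $l$. Hence $\Var(Z_1-Z_1')+\err\ge\delta_l/8$ for every value of $\err$. Apply this to the conditional law of one pair given $\mathcal G$. Since $N\,\Var\,Y_n^{[l]}(\varphi)\ge\E\,\Var(Z_1-Z_1'\mid\mathcal G)$, we obtain (ii).

For (iii), we use the fact that a sphere cannot be translated along itself. Let $Z,Z'$ lie on the sphere of radius $r$ centered at the origin, with the eigenvalues of the covariance of $Z$ at least $\lambda r^2$. Necessarily $\lambda\le1$. Put $U:=Z-Z'$ and $\mu:=\E U$. As $\langle U,Z+Z'\rangle=0$,
\[
2\langle\mu,Z\rangle-|\mu|^2=\langle\mu-U,\,Z+Z'-\mu\rangle,\qquad|Z+Z'-\mu|\le4r .
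\]
It follows that $4\lambda r^2|\mu|^2\le\Var(2\langle\mu,Z\rangle)\le16r^2\,\E|U-\mu|^2$, and so $\E|U|^2\le5\lambda^{-1}\E|U-\mu|^2$. Apply this to each pair, given $\mathcal G$ and after subtracting $o$. Conditional independence then gives $\mathcal E_n^{[l]}\le5\lambda^{-1}N\sum_k\Var\,Y_n^{[l]}(\varphi_k)$, and (iii) follows from (i).
\end{proof}

\paragraph{Scope.} Part (i) makes no assumption on the algorithm, and it includes deterministic transports. It excludes any bound $\mathcal E_n^{[l]}+\err_n^{[l]}\le C\Delta_l^\beta$ with $\beta>1$ that is uniform in $n$ and $l$, however close $b_2$ is to $b_1$.

Part (ii) covers the light filter fitted on an auxiliary cloud, with $\mathcal G$ generated by the fits. The conditional laws are then the fitted filters of \cite[\S4.1]{BDJ}. It also covers optimal-proposal particle filters whose ancestor pairs are drawn independently from any coupling of the two weight vectors, including an optimal transport plan, and are then moved pair by pair. In that case $\mathcal G$ is generated by the previous clouds.

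Part (iii) covers Algorithm~2 of \cite{BDJ}, where the fits use the transported particles, given a lower bound on the covariance of the fitted moves. Here $\mathcal G$ is generated by the previous clouds and the fits.

\subsection{The exact rate}

\begin{theorem}\label{th:rate}
Assume \eqref{A}. The following statements hold almost surely.
\begin{enumerate}
\item[(i)] As $l\to\infty$, both the lower and the upper limit, as $T\to\infty$, of $T^{-1}\sum_{n=1}^T\W_n^{[l]}$ are equal to $\Delta_l^{\beta_\star+o(1)}$. If $\kappa<1$, both lie between $c\Delta_l^2$ and $C\Delta_l^2$ for large $l$.
\item[(ii)] The constant $\mathsf C_n^\star:=\sup_{l\ge l_0}\Delta_l^{-2}\W_n^{[l]}$ is finite for every $n$, and
\[
\max_{n\le T}\mathsf C_n^\star=T^{\kappa+o(1)}\qquad\text{as }T\to\infty .
\]
\end{enumerate}
\end{theorem}

We use \cite[Thm.~1]{Peyre}: for probability measures $\mu,\nu$ on a connected Riemannian manifold, with the geodesic distance,
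\begin{equation}\label{eq:peyre}
W_2(\mu,\nu)\le2\sup\Big\{|\mu(f)-\nu(f)|:\ f\in C^1,\ \int|\nabla f|^2d\mu\le1\Big\}.
\end{equation}

\begin{proof}
\emph{A bound at one time.} Write $\Delta=\Delta_l$, $p=p_n^{\Delta_l}$ and $p'=p_n^{\Delta_{l-1}}$. A maximal coupling and \eqref{eq:ratio} give $\W_n^{[l]}\le4r_n^2\Delta S_n$. If $\Delta S_n\le1$, then $|p'/p-1|\le2\Delta S_n$. Chords are shorter than arcs, so \eqref{eq:peyre} and the Cauchy--Schwarz inequality give $\W_n^{[l]}\le16r_n^2\mathsf c_n^\Delta\Delta^2S_n^2$. If $\Delta S_n>1$, then $\W_n^{[l]}\le4r_n^2\le4r_n^2\Delta^2S_n^2$. In all cases,
\begin{equation}\label{eq:one}
\W_n^{[l]}\le16S_n^3\min\big\{\Delta,\ \Delta^2(1+\mathsf c_n^\Delta)\big\}.
\end{equation}
Let $k\ge1$, $n\ge m_k$ and $\Delta\le k^{-1/4}$. On $\G_n(k)$, apply Lemma~\ref{le:poinc}(ii) with the smallest $j$ for which $\G_n(j)$ occurs. This gives
\begin{equation}\label{eq:sum}
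\W_n^{[l]}1_{\G_n(k)}\le16S_n^3\sum_{j=1}^k1_{\G_n(j-1)^c}\min\big\{\Delta,\ \Delta^2e^{\kappa j+Cj^{3/4}}\big\}.
\end{equation}
The right-hand side is stationary in $n$, so its time average converges to its expectation.

\emph{Upper bound in (i).} Take $k=\lceil2\log(1/\Delta)\rceil$, which is allowed for large $l$. Let $s\in[0,1]$ satisfy $s\kappa<1$, and let $0<\eta<1-s\kappa$. We have $\min\{\Delta,\Delta^2x\}\le\Delta^{1+s}x^s$. By \eqref{eq:holder}, the expectation of the right-hand side of \eqref{eq:sum} is at most
\[
C\Delta^{1+s}\sum_{j\ge1}e^{-(1-\eta)j+s\kappa j+Cj^{3/4}}\le C\Delta^{1+s}.
\]
By \eqref{eq:one} and \eqref{eq:holder}, the times at which $\G_n(k)$ fails contribute at most $C\Delta e^{-k/2}\le C\Delta^2$ to the average. If $\kappa<1$, take $s=1$. Otherwise let $s$ increase to $1/\kappa$.

\emph{Lower bound in (i).} Theorem~\ref{th:lower}(i), applied to an optimal coupling and a sequence $\eta\to0$, gives the bound $\Delta_l^{1+1/\kappa+o(1)}$. It remains to prove the bound $c\Delta_l^2$. The function $\varphi(x):=\min\{1,(x_1-o_1)_+\}$ is $1$-Lipschitz, and it agrees with $1_{\{x_1>o_1\}}$ outside the strip $\{|x_1-o_1|\le1\}$. By Lemmas~\ref{le:score} and~\ref{le:exc}, on $\Exc_n(t)$ and for $\Delta\le t^{-2}$,
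\[
|\partial_\Delta\pi_n^\Delta(\varphi)|\ge e^{-C_1t}-C_1t^2e^{-D_\ast t^2+C_1t}.
\]
Fix $t$ so large that the right-hand side is positive. For large $l$, we then have $\W_n^{[l]}\ge|\pi_n^{[l]}(\varphi)-\pi_n^{[l-1]}(\varphi)|^2\ge c\Delta_l^2$ on a set of times whose density is positive and does not depend on $l$.

\emph{Upper bound in (ii).} For fixed $n$, the density $p_n^\Delta$ is bounded above and below uniformly in $\Delta$. So $\sup_\Delta\mathsf c_n^\Delta<\infty$, and $\mathsf C_n^\star<\infty$ by \eqref{eq:one}. Fix $\eta>0$ and put $k_n:=\lceil(1+\eta)\log n\rceil$. By Lemma~\ref{le:poinc}(i) and the Borel--Cantelli lemma, $\G_n(k_n)$ occurs for all large $n$. In \eqref{eq:one}, use the second term if $\Delta_l\le k_n^{-1/4}$ and the first term otherwise. This yields
\[
\mathsf C_n^\star\le16S_n^3\max\big\{e^{\kappa k_n+Ck_n^{3/4}},\,k_n^{1/4}\big\}=n^{\kappa(1+\eta)+o(1)},
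\]
and we let $\eta\to0$.

\emph{Lower bound in (ii).} Fix a profile and $\eta\in(0,1)$, and keep $t_l,\delta_l$ from the previous proof. Given $T$, let $l$ be the largest level with $\Delta_l^{A_\ast/D_\ast}\ge T^{-1+\eta}$. For large $T$, the bound in Lemma~\ref{le:exc}(i) at $t=t_l$ is at least $T^{-1+\eta/2}$.

Let $\sigma_1<\sigma_2<\cdots$ be the positive multiples of $m+1$ at which $S_\sigma\le K_0$. These are stopping times. By the ergodic theorem, there is $c>0$ such that $\sigma_{\lfloor cT\rfloor}+m+1\le T$ for all large $T$. By successive conditioning, the probability that none of the events $\Exc_{\sigma_i+m+1}(t_l)$, $i\le cT$, occurs is at most $(1-T^{-1+\eta/2})^{\lfloor cT\rfloor}$. This is summable in $T$. Hence, for all large $T$, some $n\le T$ satisfies \eqref{eq:sep}, and
\[
\mathsf C_n^\star\ge\frac{\delta_l}{2\Delta_l^2}=\Delta_l^{-1+o(1)}=T^{(1-\eta)D_\ast/A_\ast+o(1)}.
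\]
Let $\eta\to0$ and $D_\ast/A_\ast\to\kappa$ along a sequence.
\end{proof}

The upper bounds did not use \eqref{A}. For an isotropic drift, as in the sphere experiments of \cite{BDJ}, we have $\kappa=0$ and the long-run average is $O(\Delta_l^2)$. The obstruction is therefore absent for such a drift.

\subsection{Error against twin distance}

An approximate filter can lower the barrier by putting extra mass in the valley. We now compute how much this can gain. Write $\langle x\rangle:=\limsup_TT^{-1}\sum_{n\le T}x_n$. For given data, let $\mathsf C(\epsilon)$ be the infimum of
\[
\sup_{l\ge l_0}\Delta_l^{-2}\big\langle\mathcal E^{[l]}\big\rangle
\]
over all families of equally weighted pairs of filters with $\langle\err^{[l]}\rangle\le\epsilon$ for every $l\ge l_0$.

\begin{theorem}\label{th:trade}
Assume \eqref{A} and $\kappa>1$. Almost surely, $\mathsf C(\epsilon)=\epsilon^{-(\kappa-1)/(\kappa+1)+o(1)}$ as $\epsilon\to0$.
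\end{theorem}

\begin{proof}
Fix $\eta>0$. By Theorem~\ref{th:lower}(i), every admissible family has $\langle\mathcal E^{[l]}\rangle+\epsilon\ge\Delta_l^{\beta_\star+\eta}$ for all $l$ beyond a level that does not depend on the family. Take the largest $l$ with $\Delta_l^{\beta_\star+\eta}\ge2\epsilon$. For small $\epsilon$,
\[
\mathsf C(\epsilon)\ge\epsilon\Delta_l^{-2}\ge c\,\epsilon^{1-2/(\beta_\star+\eta)}.
\]
Since $1-2/\beta_\star=-(\kappa-1)/(\kappa+1)$, this is the lower bound.

For the upper bound, fix an integer $k$ and put $\delta:=e^{-\kappa k}$. On $\G_n(k)$, let $\nu_n^{[s]}:=\pi_n^{[s]}$ at every level $s$. On its complement, let $\nu_n^{[s]}$ have density $(1-\delta)p_n^{\Delta_s}+\delta$. Couple consecutive levels optimally. By Lemma~\ref{le:poinc}(i),
\[
\big\langle\err^{[l]}\big\rangle\le2\delta\,\bP(\G_0(k)^c)\le e^{-(\kappa+1)k+o(k)}.
\]

Consider first the times at which $\G_n(k)$ occurs. If $\Delta_l\le k^{-1/4}$, they contribute at most $\Delta_l^2e^{(\kappa-1)k+o(k)}$ to $\langle\mathcal E^{[l]}\rangle$, by \eqref{eq:sum} and \eqref{eq:holder}. Otherwise they contribute at most $C\Delta_l\le Ck^{1/4}\Delta_l^2$, by \eqref{eq:one}.

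At the other times, both densities are at least $\delta$, and Lemma~\ref{le:score} bounds their difference by $C\Delta_lS_n^d$. By \eqref{eq:peyre} and the Poincar\'e inequality for $\varsigma$, we get $\mathcal E_n^{[l]}\le C\delta^{-1}\Delta_l^2S_n^{2d+1}$. By \eqref{eq:holder}, these times also contribute at most $\Delta_l^2e^{(\kappa-1)k+o(k)}$. All the terms $o(k)$ are uniform in $l$. We conclude by taking the smallest $k$ for which the bound on the error is at most $\epsilon$, so that $k\sim\log(1/\epsilon)/(\kappa+1)$.
\end{proof}

The lower bound uses a single level, with $\Delta_l$ close to $\epsilon^{1/\beta_\star}$. This step is much larger than $\epsilon$, so the level is coarser than the finest one needed by a first-order scheme at tolerance $\epsilon$.

\subsection{What weights change}

\begin{proposition}\label{pr:weights}
Let $\varphi$ be Lipschitz, $p=p_n^{\Delta_l}$ and $p'=p_n^{\Delta_{l-1}}$. Draw $U$ with density $(p+p')/2$ and set
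\[
\xi_n^{[l]}:=2\,\varphi(o+r_nU)\,\frac{p(U)-p'(U)}{p(U)+p'(U)} .
\]
Then $\xi_n^{[l]}$ has mean $\pi_n^{[l]}(\varphi)-\pi_n^{[l-1]}(\varphi)$. Almost surely, $\langle\Var\,\xi^{[l]}\rangle\le C\Delta_l^2$ for all $l\ge l_0$, and $\max_{n\le T}\sup_l\Delta_l^{-2}\Var\,\xi_n^{[l]}\le T^{o(1)}$.
\end{proposition}

\begin{proof}
The mean is immediate. By \eqref{eq:ratio}, $2|p-p'|/(p+p')\le|\log(p/p')|\le\Delta_lS_n$. Hence $|\xi_n^{[l]}|^2\le C\Delta_l^2S_n^3$. The two claims follow from the ergodic theorem and from $S_n=n^{o(1)}$.
\end{proof}

\section{Discussion}\label{sec:disc}

Removing resampling does not secure the rate $2$ over long times. In our model, equal weights alone limit the time-uniform rate to at most $1$ and the averaged rate to $\beta_\star$, even with exact filters and optimal transport between the levels. Proposition~\ref{pr:weights} identifies the cause. A small change in the mass of a mode is cheap to express with weights and expensive to express by moving particles.

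These results are consistent with the fixed-time bounds of \cite{BDJ}, and they show how far those bounds can be improved. For exact filters, the growth of the constant can be reduced to $T^{\kappa+o(1)}$ and no further. For fitted filters with $\kappa>1$, the averaged constant must diverge polynomially as the fitting error vanishes, whatever the family of potentials and the optimizer.

There are three limitations. First, the upper bounds use the exact discretized filters, and we do not show that a fitted algorithm attains them. Second, $\beta_\star>1$ in every model considered here, so the averaged bound does not exclude a cost of order $\epsilon^{-2}$ for the Euler scheme. Whether ergodic signals with heavier tails exclude it remains open. Third, the bounds on the variance, unlike those on the twin distance, require conditionally independent pairs. They do not cover stratification across particles.

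\appendix

\section{Proof of Lemma~\ref{le:poinc}}\label{app:poinc}

\paragraph{The probability of $\G_n(k)$.} Let $X$ be the path of the signal in the window of length $m_k$, and let $r$ be its sequence of ranges. By Lemma~\ref{le:land}(i), and because $\sqrt I$ is a norm,
\[
\sqrt{A(r)}\le\sqrt{I(X-o)}\le\sqrt{I(X)}+C\sqrt{m_k}.
\]
The variable $2I(X)$ is chi-squared with $dm_k$ degrees of freedom. Gaussian concentration gives $\bP(\sqrt{2I(X)}>\sqrt{dm_k}+x)\le e^{-x^2/2}$ for $x\ge0$. Thus $\bP(A(r)>k)\le\exp\{-(\sqrt k-Ck^{1/4})_+^2\}$, which proves (i).

\paragraph{Comparison with $e^{-V_r}$.} Consider any window of length $m$ ending at $n$, with $2\le m\le n$. Relabel its ranges as $r=(r_1,\dots,r_m)$ and put
\[
Q:=2+|r|^2,\qquad\Gamma:=\Delta Q+\sqrt{mQ}+r_1\sqrt Q+m\log Q .
\]
The constants below do not depend on $m$. With $z_j=r_ju_j$, iteration of \eqref{eq:rec} shows that $p_n^\Delta(u_m)$ is proportional to
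\[
J(u_m):=\int\exp\Big\{-\sum_{j=2}^mh^\Delta(z_{j-1},z_j)\Big\}\,p_{n-m+1}^\Delta(u_1)\,\varsigma(du_1)\cdots\varsigma(du_{m-1}).
\]
The sum in the exponent differs from $I(z)$ by at most $C\Gamma$. Indeed, replacing $\Delta$ by $0$ costs at most $C\Delta(Q+m)$, the terms containing $o$ are at most $C(\sqrt{mQ}+m)$, and the initial term of $I$ is at most $Cr_1^2$. Hence $J\le e^{-V_r+C\Gamma}$.

For the converse, let $z^\ast=(r_ju_j^\ast)_j$ attain $V_r(u_m)$. Restrict the integral to $|u_j-u_j^\ast|\le1/Q$ for $2\le j<m$, leaving $u_1$ free. This set has mass at least $e^{-Cm\log Q}$. On it, $|z-z^\ast|\le2r_1+Q^{-1/2}$, so that $I(z)\le V_r(u_m)+C(1+r_1\sqrt Q)$. Hence $J\ge e^{-V_r-C\Gamma}$.

The variance of $f$ is the minimum over $a\in\R$ of the integral of $(f-a)^2$. The two bounds on $J$ therefore show that $\mathsf c_n^\Delta$ is at most $e^{C\Gamma}$ times the Poincar\'e constant of the probability measure proportional to $e^{-V_r}\varsigma$.

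\paragraph{The Poincar\'e constant of $e^{-V_r}$.} We use a path argument as in \cite{HKS}. Cover the sphere by $M\le CQ^{d-1}$ closed caps of geodesic radius $1/(2Q)$, with centers $y_\alpha$. Let $U_\alpha$ be the cap of radius $1/Q$ centered at $y_\alpha$. By Lemma~\ref{le:land}, the oscillation of $V_r$ on $U_\alpha$ is at most $C$.

Let $f$ be smooth, let $f_\alpha$ be its uniform mean on $U_\alpha$, and put $\mathcal D:=\int|\nabla f|^2e^{-V_r}d\varsigma$. The Poincar\'e inequality on a cap gives
\begin{equation}\label{eq:local}
\int_{U_\alpha}(f-f_\alpha)^2d\varsigma\le C\int_{U_\alpha}|\nabla f|^2d\varsigma .
\end{equation}
Call $\alpha$ and $\alpha'$ adjacent if their small caps meet. Then $U_\alpha\cap U_{\alpha'}$ contains a cap of radius $1/(2Q)$, and \eqref{eq:local} implies
\[
(f_\alpha-f_{\alpha'})^2\le CQ^{d-1}\int_{U_\alpha\cup U_{\alpha'}}|\nabla f|^2d\varsigma .
\]

Join $y_\alpha$ to the nearer pole by the shortest arc. If that pole is $-e_1$, continue to $e_1$ through $e_2$. By Lemma~\ref{le:land}, $V_r\le V_r(y_\alpha)+D(r)$ along this path. Fix $\alpha_0$ whose small cap contains $e_1$. Among the small caps that meet the path, there is a chain of at most $M$ adjacent ones from $\alpha$ to $\alpha_0$. Summing along the chain gives
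\[
e^{-V_r(y_\alpha)}(f_\alpha-f_{\alpha_0})^2\le CM^2Q^{d-1}e^{D(r)}\mathcal D .
\]
Combining this with \eqref{eq:local} and summing over $\alpha$, we find $\int(f-f_{\alpha_0})^2e^{-V_r}d\varsigma\le CQ^Ce^{D(r)}\mathcal D$. Therefore
\begin{equation}\label{eq:det}
\log\mathsf c_n^\Delta\le D(r)+C\Gamma\le\kappa A(r)+C\Gamma .
\end{equation}

\paragraph{Choice of the window.} On $\G_n(k)$, the squares of the last $m_k$ ranges sum to at most $Ck$. One of the first $m_k-1$ of these ranges is thus at most $Ck^{1/4}$. Start the window there. Then $2\le m\le m_k$, $Q\le Ck$ and $A(r)\le k$. For $\Delta\le k^{-1/4}$ we obtain $\Gamma\le Ck^{3/4}$, and \eqref{eq:det} proves (ii). \qed

\section{Proof of Lemma~\ref{le:exc}}\label{app:exc}

Constants may now depend on $m$, $\varrho$ and $K_0$, and $t$ is large.

\paragraph{The probability of an excursion.} If $S_{n-m-1}\le K_0$, then $|X_{n-m-1}|\le C$. The conditional probability that $|X_{n-m}-o|\le1/t$ is then at least $ct^{-d}$. Given such a value of $X_{n-m}$, the density of the next $m$ states is at least $\exp\{-A(0,t\varrho)-Ct\}$ on the product of the unit balls centered at $o+t\varrho_je_1$. This proves (i). The bound $S_n\le Ct^2$ follows from $S_j\le S_{j-1}+C\omega_j$.

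\paragraph{Decomposition of the energy.} We work on $\Exc_n(t)$. Relabel the ranges at the times $n-m,\dots,n$ as $r_0,\dots,r_m$, and write $r=(r_1,\dots,r_m)$, $z_j=r_ju_j$ and $z=(z_1,\dots,z_m)$. Then $ct\le r_j\le Ct$ for $j\ge1$. The filter $\pi_n^\Delta$ is the law of $o+z_m$ under the probability measure $P^\Delta$ proportional to
\[
p_{n-m}^\Delta(u_0)\,e^{-H^\Delta}\varsigma(du_0)\cdots\varsigma(du_m),\qquad H^\Delta:=\sum_{j=1}^mh^\Delta(z_{j-1},z_j).
\]
Let $I^\Delta(z)$ and $\ell^\Delta(z)$ be the quadratic and the linear part of $H^\Delta$ when $z_0$ is replaced by $0$. Since $|z_0|\le1/t$,
\begin{equation}\label{eq:split}
H^\Delta=I^\Delta+\ell^\Delta+O(1),\qquad\partial_\Delta H^\Delta=\partial_\Delta I^\Delta+\partial_\Delta\ell^\Delta+O(1).
\end{equation}
Moreover, $I^0(z)=I(0,z)$, and $I^\Delta=I^0+O(1)$ for $\Delta\le t^{-2}$.

\paragraph{The two modes.} Let $z^\pm:=(\pm r_je_1)_{1\le j\le m}$ and $\Omega_\pm:=\{\pm u_{m,1}>0\}$. On $\Omega_\pm$, put $\zeta:=|z-z^\pm|$. Because $|z_j|=r_j$,
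\[
|z_{j,1}\mp r_j|=\frac{|z_j-z_j^\pm|^2}{2r_j}\le\frac{C\zeta^2}{t},\qquad|z_{j,i}|\le\zeta\quad(i\ge2).
\]
Both $I^\Delta$ and $\partial_\Delta I^\Delta$ are sums over $i$ of quadratic forms in $z_{\cdot,i}$ with bounded coefficients. Each therefore differs from its value at $z^\pm$ by $O(\zeta^2)$, and each takes the same value at $z^+$ and $z^-$. The linear forms $\ell^\Delta$ and $\partial_\Delta\ell^\Delta$ differ from their values at $z^\pm$ by $O(\zeta)$.

For a lower bound on the energy, expand the squares to get
\[
I(0,z)-A(0,r)=\frac{b_1}{2\sinh b_1}\sum_{j=2}^mr_{j-1}r_j|u_j-u_{j-1}|^2+\sum_{i\ge2}(A_{b_i}-A_{b_1})(0,z_{\cdot,i}).
\]
By \eqref{A} and \eqref{eq:comp}, the last sum is at least $cr_m^2(1-u_{m,1}^2)$. On $\Omega_\pm$ we have $1-u_{m,1}^2\ge|u_m\mp e_1|^2/2$. The triangle inequality then shows that the right-hand side is at least $c\zeta^2$.

Put $H_\pm:=A(0,r)\pm\ell^\Delta(z^+)$. By \eqref{eq:split}, on $\Omega_\pm$ we have
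\begin{gather}
c\zeta^2-C\le H^\Delta-H_\pm\le C(1+\zeta^2),\label{eq:well}\\
\big|\partial_\Delta H^\Delta-\partial_\Delta I^\Delta(z^+)\mp\partial_\Delta\ell^\Delta(z^+)\big|\le C(1+\zeta^2).\label{eq:dwell}
\end{gather}
The uniform measure of $\{|z-z^\pm|\le x\}$ is at most $C(x/t)^{m(d-1)}$. For $x=1$, this set lies in $\Omega_\pm$ and has measure at least $ct^{-m(d-1)}$. The bounds in \eqref{eq:well} do not involve $u_0$. They show that the unnormalized mass of $\Omega_\pm$ is within constant factors of $t^{-m(d-1)}e^{-H_\pm}$, and that $E^\Delta[\zeta^2\mid\Omega_\pm]\le C$, where $E^\Delta$ is the expectation under $P^\Delta$.

\paragraph{The mass of a mode.} Let $\Lambda:=\log\{P^\Delta(\Omega_+)/P^\Delta(\Omega_-)\}$. Then $|\Lambda|\le Ct$. With $s:=\partial_\Delta\log p_{n-m}^\Delta(u_0)$,
\[
\partial_\Delta\Lambda=E^\Delta[s-\partial_\Delta H^\Delta\mid\Omega_+]-E^\Delta[s-\partial_\Delta H^\Delta\mid\Omega_-]=-2\,\partial_\Delta\ell^\Delta(z^+)+O(1),
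\]
by \eqref{eq:dwell} and $|s|\le S_{n-m}\le C$. Writing $a=a_1$ and $b=b_1$, we have
\[
\ell^\Delta(z^+)=o_1\Big\{g\,r_m+(1-a)g\sum_{j=1}^{m-1}r_j\Big\},\qquad g:=\frac{1-a}{\tau_1^2}=\frac{b(2-b\Delta)}{1+a}.
\]
At $\Delta=0$ we have $a=e^{-b}$ and $\partial_\Delta a=-b^2a/2$, so that
\[
\partial_\Delta\log g=\frac b2\Big(\frac{b}{e^b+1}-1\Big)<0,\qquad
\partial_\Delta\log\{(1-a)g\}=\frac b2\Big(\frac{b}{\sinh b}-1\Big)<0 .
\]
The two derivatives have the same sign, and $o_1\ne0$. By continuity, $|\partial_\Delta\ell^\Delta(z^+)|\ge ct$ for $\Delta\le t^{-2}$ and large $t$. Hence $|\partial_\Delta\Lambda|\ge1$, and
\[
|\partial_\Delta P^\Delta(\Omega_+)|=P^\Delta(\Omega_+)P^\Delta(\Omega_-)\,|\partial_\Delta\Lambda|\ge e^{-Ct}.
\]

\paragraph{The mass of the valley.} If $|z_{m,1}|\le1$, then $u_m$ is within $C/t$ of the equator. By Lemma~\ref{le:land}, and since $D$ is locally Lipschitz and homogeneous of degree two,
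\[
I(0,z)\ge V_{(0,r)}(u_m)\ge A(0,r)+D(0,r)-Ct\ge A(0,r)+D_\ast t^2-Ct .
\]
On this set, \eqref{eq:split} gives $H^\Delta\ge H_++D_\ast t^2-Ct$. Dividing by the unnormalized mass of $\Omega_+$, we obtain $P^\Delta(|z_{m,1}|\le1)\le e^{-D_\ast t^2+Ct}$, which completes (ii). \qed

\end{document}
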